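\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bv}{\Box\hspace{-.55em}\lor}
\DeclareMathOperator{\nul}{nul}

\title[The spectral maximum without smoothness or full freeness]{Rates of convergence for the spectral maximum without smoothness or full freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $W_n$ be the renormalized spectral maximum of $n$ random variables in a tracial $W^*$-probability space. For free, identically distributed variables with a smooth density, Ueda bounded the Kolmogorov distance between the law of $W_n$ and a free extreme value distribution. We replace this bound by a quantity $\Sigma_n$ which is never larger, requires no smoothness, and is within a factor $3$ of the distance for free variables. We then show that the distance is at most $\Sigma_n+1/(\lfloor \ell/2\rfloor+1)$ when the freeness condition is imposed only on words of length at most $\ell$. For every continuous sample distribution this is the worst-case error up to a factor $11$, and in the max-domain of attraction the worst-case error converges exactly to $1/(\lfloor \ell/2\rfloor+1)$. For variables with a common continuous distribution we also give a bound which assumes no independence.
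\end{abstract}

\maketitle

\section{Introduction}

\subsection{Classical extreme value theory}
Up to affine changes of variable, the non-degenerate limit laws for maxima of independent, identically distributed random variables are
\begin{align*}
\Phi_0(x)&=\exp(-e^{-x}),\\
\Phi_\gamma(x)&=\exp(-x^{-\gamma})\ind_{(0,\infty)}(x), &&\gamma>0,\\
\Phi_\gamma(x)&=\exp(-|x|^{-\gamma})\ind_{(-\infty,0)}(x)+\ind_{[0,\infty)}(x), &&\gamma<0.
\end{align*}
The speed of convergence is usually measured by the Kolmogorov distance $d_K(F,G)=\sup_x|F(x)-G(x)|$, or by the total variation distance $d_{TV}$, in which half-lines are replaced by arbitrary Borel sets. Uniform rates were found by Smith \cite{S82}, among others. Bartholm\'e and Swan \cite{BS} and Kusumoto and Takeuchi \cite{KT20} obtained such rates by Stein's method.

The classical theory does not need full independence. The Chen--Stein method \cite{AGG} handles dependent exceedances. For $k$-wise independent events, the probability that none occurs was studied through the moment problem by Benjamini, Gurel-Gurevich and Peled \cite{BGP} and by Peled, Yadin and Yehudayoff \cite{PYY}.

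\subsection{Free extreme value theory}
Ben Arous and Voiculescu \cite{BV06} showed that the spectral maximum $X_1\lor\dots\lor X_n$ of free variables with distribution function $U$ has the distribution function $U^{\bv n}=\max\{nU-(n-1),0\}$. The non-degenerate limit laws of
$$
W_n:=\frac{X_1\lor\dots\lor X_n-b_n}{a_n},\qquad a_n>0,\ b_n\in\R,
$$
are, up to type, the free extreme value distributions $\Psi_\gamma$, $\gamma\in\R$. They are determined by
\begin{equation}\label{Q}
\Psi_\gamma(Q_\gamma(y))=1-e^{-y}\quad(y\ge0),\qquad
Q_\gamma(y):=\begin{cases}y,&\gamma=0,\\ \operatorname{sgn}(\gamma)e^{y/\gamma},&\gamma\ne0.\end{cases}
\end{equation}
Put $F_n:=U^{\bv n}(a_n\cdot+b_n)$. We write $U\in\mathcal D_\boxplus(\Psi_\gamma;a_n,b_n)$ if $F_n\to\Psi_\gamma$ weakly. Ben Arous and Kargin \cite{BK10} related this convergence to free point processes.

Ueda \cite{U22} gave a rate of convergence under the following smoothness condition.
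\begin{itemize}
\item[(S)] $F_n$ has a density $u_n$ which is positive and differentiable on an interval $(A_n,B_n)\subset Q_\gamma(\R)$ and vanishes elsewhere, with $A_n\in Q_\gamma(\R)$ and $u_n(A_n+)<\infty$. As $x\uparrow B_n$, we have $u_n(x)\to0$ if $\gamma=0$ and $xu_n(x)\to0$ if $\gamma\neq0$. The function
$$
\Gamma_n(x):=\begin{cases}1+(\log u_n(x))',&\gamma=0,\\ 1+\gamma^{-1}(1+x(\log u_n(x))'),&\gamma\ne0,\end{cases}
$$
is bounded and continuous on $(A_n,B_n)$.
\end{itemize}
The main theorem of \cite{U22} states that, for free identically distributed variables satisfying (S),
\begin{equation}\label{Ueda}
d_K(\scrF_{W_n},\Psi_\gamma)\le\calE_n:=\int_{A_n}^{B_n}|\Gamma_n(x)|u_n(x)\,dx+r_{A_n}u_n(A_n+).
\end{equation}
Here $\scrF_{W_n}$ is the distribution function of $W_n$, and $r_{A}$ equals $1-e^{-|A|}$ if $\gamma=0$ and $\gamma^{-1}A\{1-(|A|\land|A|^{-1})^{|\gamma|}\}$ if $\gamma\ne0$. For $U=\Phi_\gamma$ with the usual normalization, $\calE_n=1/n$.

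Kindaichi and Ueda \cite{KU} later obtained rates for the densities under von Mises conditions. Since $U^{\bv n}$ is essentially a law of exceedances over a threshold, classical results on the generalized Pareto approximation also apply to $F_n$. In particular, exact rates are known for twice differentiable $U$ under a second order condition, by Raoult and Worms \cite{RW} for $d_K$ and by Padoan and Rizzelli \cite{PR} for $d_{TV}$; see also \cite{FM}. All these rates concern the function $F_n$, and they reach the operator $W_n$ only through the identity $\scrF_{W_n}=F_n$ given by freeness. We know of no earlier rate of convergence to $\Psi_\gamma$ under the weaker hypotheses considered below.

\subsection{Main result}
Throughout, $n\ge2$, $\gamma\in\R$, $a_n>0$ and $b_n\in\R$ are arbitrary, and $X_1,\dots,X_n$ are random variables in a tracial $W^*$-probability space. Unless stated otherwise, they need not be free or identically distributed. We let $U$ be the arithmetic mean of their distribution functions and define $F_n$ as above. Put $G_n:=F_n\circ Q_\gamma$ and
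\begin{equation}\label{Sigma}
\begin{split}
K_n(y)&:=\Big(G_n(y)-\int_0^y(1-G_n(t))\,dt\Big)\ind_{[0,\infty)}(y),\\
\Sigma_n&:=\int_0^\infty e^{-t}\sup_{|y-z|\le t}|K_n(y)-K_n(z)|\,dt .
\end{split}
\end{equation}
An elementary argument (Theorem \ref{thm:free}) gives $\Sigma_n/3\le d_K(F_n,\Psi_\gamma)\le\Sigma_n$ for every $U$, and $\Sigma_n\le\calE_n$ under (S).

Our main concern is the hypothesis of freeness. We say that the variables are \emph{free up to order $\ell$} if their alternating centered moments of length at most $\ell$ vanish. For such variables and $\ell\ge2$ we prove (Theorem \ref{thm:main})
\begin{equation}\label{main}
d_K(\scrF_{W_n},\Psi_\gamma)\le\Sigma_n+\frac1{\lfloor\ell/2\rfloor+1}.
\end{equation}
Under (S), the same inequality holds for $d_{TV}$, with $\calE_n$ in place of $\Sigma_n$. For free variables we may let $\ell\to\infty$, and either version then implies \eqref{Ueda}. Unlike \eqref{Ueda}, the bound \eqref{main} also applies to matrices of finite size (Example \ref{ex:matrix}).

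The bound \eqref{main} is optimal. Assume that
\begin{itemize}
\item[(T)] $U(\theta_n)=1-1/n$ for some $\theta_n\in\R$.
\end{itemize}
This holds if $U$ is continuous, and also under (S). Let $\calW_{n,\ell}$ be the supremum of $d_K(\scrF_{W_n},\Psi_\gamma)$ over all families which are free up to order $\ell$ and have common distribution function $U$. Then (Theorem \ref{thm:worst})
\begin{equation}\label{worst}
\frac1{11}\Big(\Sigma_n+\frac1{\lfloor\ell/2\rfloor+1}\Big)\le\calW_{n,\ell}\le\Sigma_n+\frac1{\lfloor\ell/2\rfloor+1},
\end{equation}
and for continuous $U\in\mathcal D_\boxplus(\Psi_\gamma;a_n,b_n)$,
\begin{equation}\label{limit}
\lim_{n\to\infty}\calW_{n,\ell}=\frac1{\lfloor\ell/2\rfloor+1}.
\end{equation}
For $U=\Phi_\gamma$, the bound $1/n$ of \cite{U22} already holds under freeness up to order $4n-2$, and an order at least proportional to $n$ is necessary to guarantee the rate $O(1/n)$.

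Independence can also be dropped altogether. Under (T), only the projections $P_i:=\ind_{(\theta_n,\infty)}(X_i)$ at the single level $\theta_n$ matter. If the $X_i$ are identically distributed, then for every $k\ge1$,
\begin{equation}\label{general}
d_K(\scrF_{W_n},\Psi_\gamma)\le\Sigma_n+\frac1{k+1}\Big(1+\sum_{j=2}^{2k}|c_j|\Big),
\end{equation}
where
$$
c_j:=\frac1{(n-1)^j}\sum_{i_1\ne i_2\neq\dots\ne i_j}\tau\big((1-nP_{i_1})\cdots(1-nP_{i_j})\big)
$$
and only neighbouring indices are required to differ.

The upper bounds use the Chebyshev--Markov method of testing against the square of a polynomial, as \cite{BGP,PYY} do in the commutative case. For the lower bound, a solution of a scalar moment problem is not enough, because all mixed moments up to order $\ell$ must be matched by a trace. We achieve this by applying Gauss--Lobatto quadrature to each stick in a stick-breaking construction of a free Dirichlet distribution.

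\section{Preliminary}

Let $\calM$ be a von Neumann algebra with a faithful normal tracial state $\tau$. A \emph{random variable} is a self-adjoint operator $X$ affiliated with $\calM$, and $\scrF_X(x):=\tau(\ind_{(-\infty,x]}(X))$. The spectral maximum $M_n=X_1\lor\dots\lor X_n$ of arbitrary random variables is the random variable with
$$
\ind_{(x,\infty)}(M_n)=\bigvee_{i=1}^n\ind_{(x,\infty)}(X_i),\qquad x\in\R.
$$
If the $X_i$ are free, then $\scrF_{M_n}=\max\{\sum_i\scrF_{X_i}-(n-1),0\}=U^{\bv n}$; see \cite{BV06}.

For projections we have $\tau(\bigvee_iP_i)\le\sum_i\tau(P_i)$, and $1-\bigvee_iP_i$ is the kernel projection of $\sum_iP_i$. We write $\nul(C)$ for the trace of the kernel projection of $C$. Since left and right supports are equivalent projections, $\nul(ACA)\ge\nul(C)$ for self-adjoint $A,C\in\calM$.

Let $\mathcal A_j$ be the set of words $(i_1,\dots,i_j)\in\{1,\dots,n\}^j$ whose neighbouring letters differ. The variables $X_1,\dots,X_n$ are \emph{free up to order $\ell$} if
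$$
\tau(f_1(X_{i_1})\cdots f_j(X_{i_j}))=0
$$
whenever $1\le j\le\ell$, $(i_1,\dots,i_j)\in\mathcal A_j$, and the $f_r$ are bounded Borel functions with $\tau(f_r(X_{i_r}))=0$. By centering and induction on the length, all mixed moments with at most $\ell$ factors then agree with those of free variables having the same distributions. Notions of this kind appear in Popa's $n$-independence \cite{P14} and, for non-tracial states, in the hierarchy of freeness \cite{FL}.

The following standard facts are used in Section \ref{sec:worst}.

\begin{itemize}
\item[(F1)] (\cite[Example 3.6.7]{VDN}) If $m\ge2$ and $P,J$ are free projections of trace $1/m$, then the law of $PJP$ in $(P\calM P,m\tau)$ is
$$
\mu_m(dx)=\frac{m\sqrt{x(b-x)}}{2\pi x(1-x)}\ind_{(0,b)}(x)\,dx,\qquad b=\frac{4(m-1)}{m^2}.
$$
\item[(F2)] (\cite{V91}, \cite[Section 5.4]{AGZ}) Consider two independent tuples of uniformly bounded Hermitian random $N\times N$ matrices, each converging almost surely in joint distribution to a deterministic limit. If the law of one tuple is invariant under simultaneous unitary conjugation, then the two tuples are almost surely asymptotically free.
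\item[(F3)] (\cite{VDN,Sp98}) Two tracial $W^*$-probability spaces $\calM_1,\calM_2$ with a common subalgebra $\calB$, on which the traces agree, embed in the tracial amalgamated free product $\calM_1*_\calB\calM_2$. Let $\mathbb E$ be the trace-preserving expectation onto $\calB$. For $f_r\in\calM_1$ and $d_r\in\calM_2$, the vanishing of mixed cumulants expresses $\mathbb E(f_1d_1\cdots f_jd_j)$ by a universal formula in the maps
$$
\calB^{h-1}\ni(e_1,\dots,e_{h-1})\mapsto\mathbb E(d_{r_1}e_1d_{r_2}\cdots e_{h-1}d_{r_h}),\qquad r_1<\dots<r_h,
$$
and the analogous maps for the $f_r$. The case $\calB=\C$ is ordinary freeness. Moreover, $\calM_1*_\calB(\calB*\mathcal J)=\calM_1*\mathcal J$ for any tracial $W^*$-probability space $\mathcal J$.
\end{itemize}

\section{Freely independent case}

This section deals with $F_n$, which is the distribution function of $W_n$ when the $X_i$ are free. The substitution \eqref{Q} reduces all three types of limit to the exponential law. The function $K_n$ compares a law with its integrated tail, which is a familiar idea in exponential approximation; see for instance \cite{PeRo}. Put
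$$
D(y):=(G_n(y)-1+e^{-y})\ind_{[0,\infty)}(y),\qquad \|D\|:=\sup_y|D(y)|.
$$

\begin{lem}\label{lem:D}
We have $d_K(F_n,\Psi_\gamma)=\|D\|$ and, for all $y\in\R$,
$$
K_n(y)=D(y)+\int_{-\infty}^yD(t)\,dt,\qquad D(y)=\int_0^\infty e^{-t}\{K_n(y)-K_n(y-t)\}\,dt.
$$
\end{lem}
\begin{proof}
For $x=Q_\gamma(y)$ with $y\ge0$, we have $F_n(x)-\Psi_\gamma(x)=D(y)$. For $x<Q_\gamma(0)$, we have $|F_n(x)-\Psi_\gamma(x)|=F_n(x)\le D(0)$. If $\gamma<0$ and $x\ge0$, then $|F_n(x)-\Psi_\gamma(x)|\le1-F_n(0-)=\lim_{y\to\infty}|D(y)|$. This proves the first claim.

The formula for $K_n$ follows by inserting $G_n(y)=D(y)+1-e^{-y}$, $y\ge0$, in \eqref{Sigma}. It gives
\begin{equation}\label{incr}
K_n(y)-K_n(y-t)=D(y)-D(y-t)+\int_0^tD(y-z)\,dz.
\end{equation}
When we integrate against $e^{-t}dt$, the last two terms cancel by Fubini's theorem.
\end{proof}

\begin{thm}\label{thm:free}
For every distribution function $U$,
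$$
\tfrac13\Sigma_n\le d_K(F_n,\Psi_\gamma)\le\Sigma_n.
$$
If {\rm(S)} holds, then $\Sigma_n\le\calE_n$ and $d_{TV}(F_n,\Psi_\gamma)\le\calE_n$.
\end{thm}
\begin{proof}
Write $\omega(t)=\sup_{|y-z|\le t}|K_n(y)-K_n(z)|$. Lemma \ref{lem:D} gives $\|D\|\le\Sigma_n$. By \eqref{incr}, $\omega(t)\le(2+t)\|D\|$, so $\Sigma_n\le3\|D\|$.

Assume (S). Let $\alpha=Q_\gamma^{-1}(A_n)$, and let $v=(u_n\circ Q_\gamma)Q_\gamma'$ be the density of $G_n$, with $v(\alpha):=v(\alpha+)$. For $\gamma\ne0$ we have $Q_\gamma'=Q_\gamma/\gamma$. Hence, for every $\gamma$, we have $v'+v=(\Gamma_n\circ Q_\gamma)v$ in the interior of the support of $v$, and $v$ tends to $0$ at the right end of its support. Thus $v$ and $R:=v-(1-G_n)$ are absolutely continuous on $[\alpha,\infty)$, with
$$
R'=v'+v,\qquad R(\infty)=0,\qquad v(\alpha)=1+R(\alpha).
$$
In these terms, \eqref{Ueda} reads
$$
\calE_n=I+rv(\alpha),\qquad I:=\int_\alpha^\infty|R'(y)|\,dy,\qquad r:=1-e^{-|\alpha|}.
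$$

Suppose that $\alpha\ge0$. Then $K_n$ is continuous, with $K_n'=-1$ on $(0,\alpha)$ and $K_n'=R$ on $(\alpha,\infty)$, and $|R|\le I$. If $I\ge1$, then $\omega(t)\le It$ and $\Sigma_n\le I$. If $I<1$, then $\omega(t)\le It+(1-I)(t\land\alpha)$, and so
$$
\Sigma_n\le I+(1-I)r\le I+rv(\alpha).
$$

Suppose that $\alpha<0$, and write $I=I_-+I_+$ by splitting the integral at $0$. The function $K_n$ has the jump $G_n(0)$ at $0$, and $|K_n'|=|R|\le I_+$ on $(0,\infty)$. Hence $\Sigma_n\le G_n(0)+I_+$. Since $(e^yG_n(y))'=e^y(1+R(y))$ for $y>\alpha$,
$$
G_n(0)=\int_\alpha^0e^y(1+R(y))\,dy\le r(v(\alpha)+I_-).
$$
Therefore $\Sigma_n\le\calE_n$ in both cases.

Finally, let $\chi_t(y)=e^{t-y}\ind_{[t,\infty)}(y)$. Solving $v'+v=R'$ gives $v=v(\alpha)\chi_\alpha+\int_\alpha^\infty R'(t)\chi_t\,dt$. As $v(\alpha)+\int_\alpha^\infty R'(t)\,dt=1$, it follows that
$$
v-\chi_0=v(\alpha)(\chi_\alpha-\chi_0)+\int_\alpha^\infty R'(t)(\chi_t-\chi_0)\,dt.
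$$
Using $\frac12\|\chi_t-\chi_0\|_{L^1}=1-e^{-|t|}$, we get $d_{TV}(F_n,\Psi_\gamma)=\frac12\|v-\chi_0\|_{L^1}\le rv(\alpha)+I$.
\end{proof}

\begin{remark}
Even under (S), $\calE_n$ may fail to detect convergence. Let $\gamma=0$, $a_n=1$, $b_n=\log n$, and $1-U(x)=e^{-x}(1+x^{-2}\sin (x^2))$ for large $x$. For large $n$, condition (S) holds, $A_n\to0$, and uniformly in $x>A_n$,
$$
u_n(x)=e^{-x}(1+o(1)),\qquad \Gamma_n(x)=4\sin\big((x+\log n)^2\big)+o(1).
$$
Hence $\calE_n\to8/\pi$, whereas $\Sigma_n\le3\|D\|\le3(\log n)^{-2}$.
\end{remark}

\begin{example}\label{ex:Phi}
Let $U=\Phi_\gamma$. Take $(a_n,b_n)=(1,\log n)$ if $\gamma=0$, and $(a_n,b_n)=(n^{1/\gamma},0)$ otherwise. For $y\ge0$ and $t=e^{-y}$, we have $D(y)=t-n(1-e^{-t/n})$, which is non-negative and increasing in $t$. Therefore
$$
d_K(F_n,\Psi_\gamma)=1-n(1-e^{-1/n})\le\frac1{2n}.
$$
\end{example}

\section{Dependent case}

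We now compare $\scrF_{M_n}$ with $U^{\bv n}$ for arbitrary $X_1,\dots,X_n$. Put
$$
\Delta:=\scrF_{M_n}-U^{\bv n},\qquad\kappa_n:=\sup_{x\in\R}\Delta(x).
$$

\begin{lem}\label{lem:level}
We have $\Delta\ge0$ and $d_K(\scrF_{W_n},F_n)=d_{TV}(\scrF_{W_n},F_n)=\kappa_n$. Under {\rm(T)},
\begin{equation}\label{kappa}
\kappa_n=1-\tau\Big(\bigvee_{i=1}^n\ind_{(\theta_n,\infty)}(X_i)\Big).
\end{equation}
\end{lem}
\begin{proof}
Let $P_i(x)=\ind_{(x,\infty)}(X_i)$ and $s(x)=\sum_i\tau(P_i(x))=n(1-U(x))$. On the left half-line $\{s\ge1\}$, the function $\Delta=\scrF_{M_n}$ is non-negative and non-decreasing. On the right half-line $\{s\le1\}$,
$$
\Delta(x)=s(x)-\tau\Big(\bigvee_iP_i(x)\Big)\ge0.
$$
For $x<x'$, the projection $\bigvee_iP_i(x)$ is the supremum of $\bigvee_iP_i(x')$ and the projections $P_i(x)-P_i(x')$. Thus
$$
\tau\Big(\bigvee_iP_i(x)\Big)\le\tau\Big(\bigvee_iP_i(x')\Big)+s(x)-s(x'),
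$$
so $\Delta$ is non-increasing on $\{s\le1\}$. Since $\Delta(\pm\infty)=0$, the total variation of the function $\Delta$ is $2\kappa_n$. Both distances are invariant under the affine normalization, so both equal $\kappa_n$. Under (T), the point $\theta_n$ lies in both half-lines, and therefore $\kappa_n=\Delta(\theta_n)$.
\end{proof}

Let $P_1,\dots,P_n$ be projections with traces $p_i<1$, and let $E=1-\bigvee_iP_i$. Define
$$
\eta_i:=\frac{p_i-P_i}{1-p_i},\qquad q_i:=\frac{p_i}{1-p_i}.
$$
Then $\tau(\eta_i)=0$, $\tau(\eta_i^2)=q_i$ and $\eta_iE=q_iE$. For $w=(i_1,\dots,i_j)$, write $\eta_w=\eta_{i_1}\cdots\eta_{i_j}$ and $q_w=q_{i_1}\cdots q_{i_j}$. With $H_0=1$ and $z_0=1$, set
$$
H_j:=\sum_{w\in\mathcal A_j}\eta_w,\qquad z_j:=\sum_{w\in\mathcal A_j}q_w,\qquad T_k:=\sum_{j=0}^kH_j,\qquad Z_k:=\sum_{j=0}^kz_j.
$$
The operator $T_k$ is self-adjoint and $T_kE=Z_kE$. Consequently
\begin{equation}\label{test}
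Z_k^2\,\tau(E)=\tau(T_kET_k)\le\tau(T_k^2).
\end{equation}

\begin{lem}\label{lem:finite}
Let $k\ge1$, let $P_1,\dots,P_n$ be projections which are free up to order $2k$, and put $s=\sum_i\tau(P_i)$. Then
$$
\tau\Big(1-\bigvee_iP_i\Big)\le\frac1{1+s+\dots+s^k}\le\max\{1-s,0\}+\frac1{k+1}.
$$
\end{lem}
\begin{proof}
The second inequality is clear for $s\ge1$. For $s<1$ it follows from
$$
\frac1{1+s+\dots+s^k}-(1-s)=\frac{s^{k+1}}{1+s+\dots+s^k}\le\frac1{k+1}.
$$

For the first inequality we may assume that all $p_i<1$, since otherwise $E=0$. If $w,w'$ are alternating words of length at most $k$, then $\tau(\eta_w^*\eta_{w'})$ has the same value as for free projections, namely $q_w$ if $w=w'$ and $0$ otherwise. Hence $\tau(T_k^2)=Z_k$, and \eqref{test} gives $\tau(E)\le1/Z_k$.

It remains to show that $Z_k\ge1+s+\dots+s^k$. Let $\sigma_j=\sum_{w\in\mathcal A_j}q_{i_1}\cdots q_{i_{j-1}}p_{i_j}$, so that $\sigma_1=s$. Summation over the last letter gives
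\begin{equation}\label{sigma}
\sigma_{j+1}=\sum_{w\in\mathcal A_j}q_{i_1}\cdots q_{i_{j-1}}p_{i_j}\,\frac{s-p_{i_j}}{1-p_{i_j}}.
\end{equation}
If $s\ge1$, the fraction is at least $s$, and so $z_j\ge\sigma_j\ge s^j$. If $s<1$, the fraction lies in $[0,s]$, and so $\sigma_{k+1}\le s^{k+1}$. Moreover, \eqref{sigma} shows that $\sigma_j-\sigma_{j+1}=(1-s)z_j$. Summing over $1\le j\le k$, we get $(1-s)Z_k=1-\sigma_{k+1}\ge1-s^{k+1}$.
\end{proof}

When all the traces equal $1/n$, the operator $T_k^2$ can be computed without any assumption on the joint distribution. The recursion below is the analogue of the usual one for radial functions on free groups \cite{FP}.

\begin{lem}\label{lem:general}
If $P_1,\dots,P_n$ are arbitrary projections of trace $1/n$, then for every $k\ge1$,
$$
\tau\Big(1-\bigvee_iP_i\Big)\le\frac1{k+1}\Big(1+\sum_{j=2}^{2k}|\tau(H_j)|\Big).
$$
\end{lem}
\begin{proof}
Here $q_i=q:=1/(n-1)$ and $Z_k=k+1+kq$. Put $Y=H_1+1-q$. From $\eta_i^2=(q-1)\eta_i+q$ we obtain
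$$
YH_0=H_1+1-q,\qquad YH_1=H_2+1+q,\qquad YH_j=H_{j+1}+H_{j-1}\quad(j\ge2).
$$
Adding these identities gives $YT_j=T_{j+1}+T_{j-1}$ for $j\ge1$, while $T_0=1$ and $T_1=Y+q$. Hence $T_j=L_j+qL_{j-1}$, where $L_{-1}=0$, $L_0=1$ and $L_{j+1}=YL_j-L_{j-1}$.

The $L_j$ are the Chebyshev polynomials of the second kind in $Y/2$. They satisfy $L_j^2=\sum_{i=0}^jL_{2i}$ and $L_jL_{j-1}=\sum_{i=1}^jL_{2i-1}$. It follows that
$$
T_k^2=L_kT_k+qL_{k-1}T_k=\sum_{i=0}^kT_{2i}+q\sum_{i=1}^kT_{2i-1}.
$$
Thus $T_k^2$ is a linear combination of $H_0,\dots,H_{2k}$ with coefficients in $[0,Z_k]$. Since $\tau(H_1)=0$ and $Z_k\ge k+1$, the claim follows from \eqref{test}.
\end{proof}

\begin{thm}\label{thm:main}
Let $X_1,\dots,X_n$ be random variables in a tracial $W^*$-probability space.
\begin{enumerate}
\item If they are free up to order $\ell\ge2$, then $\kappa_n\le1/(\lfloor\ell/2\rfloor+1)$ and
$$
d_K(\scrF_{W_n},\Psi_\gamma)\le\Sigma_n+\frac1{\lfloor\ell/2\rfloor+1}.
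$$
\item If they are identically distributed and {\rm(T)} holds, then \eqref{general} holds for every $k\ge1$.
\item We always have $|d_K(\scrF_{W_n},\Psi_\gamma)-\kappa_n|\le\Sigma_n$. If {\rm(T)} holds and $(\theta_n-b_n)/a_n\le Q_\gamma(0)$, then
$$
\tfrac17(\Sigma_n+\kappa_n)\le d_K(\scrF_{W_n},\Psi_\gamma)\le\Sigma_n+\kappa_n.
$$
\item If {\rm(S)} holds, then the bounds in {\rm(1)} and {\rm(2)} remain valid with $d_{TV}$ in place of $d_K$ and $\calE_n$ in place of $\Sigma_n$.
\end{enumerate}
\end{thm}
\begin{proof}
Write $d=d_K(\scrF_{W_n},\Psi_\gamma)$. Lemma \ref{lem:level}, Theorem \ref{thm:free} and the triangle inequality give
\begin{equation}\label{triangle}
|d-\kappa_n|\le d_K(F_n,\Psi_\gamma)\le\Sigma_n.
\end{equation}
For (1), apply Lemma \ref{lem:finite} with $k=\lfloor\ell/2\rfloor$ to the projections $\ind_{(x,\infty)}(X_i)$. This gives $\Delta(x)\le1/(k+1)$ for every $x$. For (2), combine \eqref{kappa} with Lemma \ref{lem:general}, noting that $\tau(H_j)=c_j$.

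Under the additional assumptions in (3), at the point $(\theta_n-b_n)/a_n$ the function $\Psi_\gamma$ vanishes and $\scrF_{W_n}$ equals $\kappa_n$. Hence $\kappa_n\le d$, and $\Sigma_n\le3d_K(F_n,\Psi_\gamma)\le3(d+\kappa_n)\le6d$.

Under (S), Lemma \ref{lem:level} and Theorem \ref{thm:free} give $d_{TV}(\scrF_{W_n},\Psi_\gamma)\le\calE_n+\kappa_n$, which proves (4).
\end{proof}

\begin{remark}
Consider a triangular array of variables with a common continuous distribution function $U\in\mathcal D_\boxplus(\Psi_\gamma;a_n,b_n)$. Since $\Psi_\gamma$ is continuous, $F_n\to\Psi_\gamma$ uniformly, and so $\Sigma_n\to0$. Thus $\scrF_{W_n}\to\Psi_\gamma$ if and only if the quantity \eqref{kappa} tends to $0$. By \eqref{general}, it is sufficient that $c_j\to0$ as $n\to\infty$ for each fixed $j$.
\end{remark}

\begin{example}\label{ex:matrix}
Let $m=n^2$. A free product of finite cyclic groups is residually finite. Hence there is a finite group with elements $g_1,\dots,g_n$ of order $m$ such that $g_{i_1}^{r_1}\cdots g_{i_j}^{r_j}\ne1$ whenever $1\le j\le2n$, $(i_1,\dots,i_j)\in\mathcal A_j$ and $0<r_1,\dots,r_j<m$. In the regular representation, $g_i$ has $m$ eigenspaces of equal dimension. Let $X_i$ act on the $r$-th of them as the scalar $\Phi_\gamma^{-1}((r-\frac12)/m)$.

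These Hermitian matrices are free up to order $2n$ with respect to the normalized trace, and $d_K(U^{\bv n},\Phi_\gamma^{\bv n})\le n/(2m)$. With the normalization of Example \ref{ex:Phi}, Theorem \ref{thm:main}(1) and \eqref{triangle} yield
$$
d_K(\scrF_{W_n},\Psi_\gamma)\le\frac1{2n}+\frac n{2m}+\frac1{n+1}<\frac2n.
$$
\end{example}

\section{Worst case}\label{sec:worst}

Fix $k\ge1$. We construct variables which are free up to order $2k+1$ and for which $\kappa_n$ is close to $1/(k+1)$ when $n$ is large.

For $m\ge1$, let $J_1,\dots,J_m$ be pairwise orthogonal projections of trace $1/m$, and let $P$ be a projection of trace $1/m$ which is free from $\{J_1,\dots,J_m\}$. Denote by $\mathbf D_m$ the joint distribution of $(PJ_1P,\dots,PJ_mP)$ in $(P\calM P,m\tau)$. This is a free analogue of the Dirichlet distribution, and $\mathbf D_1$ is the distribution of the constant $1$. For $0\le S\le1$ and a tuple $\mathbf C=(C_1,\dots,C_{m-1})$, put
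$$
\mathbf C\diamond S:=\big((1-S)^{1/2}C_1(1-S)^{1/2},\dots,(1-S)^{1/2}C_{m-1}(1-S)^{1/2},\,S\big).
$$
The next lemma is the large $N$ form of the stick-breaking property of matrix Dirichlet laws, which goes back to Olkin and Rubin \cite{OR}.

\begin{lem}\label{lem:stick}
Let $m\ge2$. If $\mathbf C$ has distribution $\mathbf D_{m-1}$, and $S$ has law $\mu_m$ and is free from $\mathbf C$, then $\mathbf C\diamond S$ has distribution $\mathbf D_m$.
\end{lem}
\begin{proof}
Let $V:\C^N\to\C^{mN}$ be a uniformly distributed isometry, with $N\times N$ blocks $V_1,\dots,V_m$. Apply (F2) to the projection $VV^*$ and the $m$ coordinate block projections. It shows that $(V_r^*V_r)_{r\le m}$ converges in distribution to $\mathbf D_m$ as $N\to\infty$. In particular, $S_N:=V_m^*V_m$ converges to $\mu_m$ by (F1).

By polar decomposition, the matrix formed by the first $m-1$ blocks is $V'(1-S_N)^{1/2}$ for an isometry $V':\C^N\to\C^{(m-1)N}$. Multiplying this matrix on the left by an independent Haar unitary does not change the law of $V$. We may therefore assume that $V'$ is uniformly distributed and independent of $S_N$.

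The tuple $\mathbf C_N=((V_r')^*V_r')_{r<m}$ converges to $\mathbf D_{m-1}$. Its law is invariant under unitary conjugation, because the law of $V'$ is invariant under right multiplication by unitaries. By (F2), $\mathbf C_N$ and $S_N$ are asymptotically free. Since $(V_r^*V_r)_{r\le m}=\mathbf C_N\diamond S_N$, the lemma follows.
\end{proof}

\begin{lem}\label{lem:lobatto}
For $m\ge2$, there is a probability measure $\nu_m$ on $[0,1]$ which has the same moments as $\mu_m$ up to degree $2k+1$ and satisfies
$$
\nu_m(\{0\})=\frac{m-1}{m(k+1)}.
$$
\end{lem}
\begin{proof}
We use the Gauss--Lobatto rule. Substitute $x=b\sin^2(\phi/2)$, $0<\phi<\pi$, in (F1). Then
$$
x(1-x)\,\mu_m(dx)=\frac{mb^2}{8\pi}\sin^2\phi\,d\phi.
$$
The function $\psi(x):=\sin((k+1)\phi)/\sin\phi$ is a polynomial of degree $k$ in $x$, and it is orthogonal to all polynomials of lower degree with respect to this measure. It has simple zeros $x_1,\dots,x_k\in(0,b)$, and $\psi(0)=k+1$.

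Let $\nu_m$ be the signed measure on $\{0,x_1,\dots,x_k,1\}$ which agrees with $\mu_m$ on polynomials of degree at most $k+1$. A polynomial of degree at most $2k+1$ is the sum of such a polynomial and a term $x(1-x)\psi(x)f(x)$ with $\deg f<k$. This term has integral $0$ for both measures, so they agree up to degree $2k+1$. Testing against $(1-x)\psi^2$, $x\psi^2$ and $x(1-x)\psi^2/(x-x_j)^2$ shows that all weights of $\nu_m$ are positive. The first of these tests and Fej\'er's integral give
$$
(k+1)^2\nu_m(\{0\})=\frac{mb}{8\pi}\int_0^\pi\frac{\sin^2((k+1)\phi)}{\sin^2(\phi/2)}\,d\phi=\frac{mb(k+1)}4=\frac{(m-1)(k+1)}m.\qedhere
$$
\end{proof}

\begin{lem}\label{lem:dirichlet}
For every $m\ge1$, there are positive elements $C_1,\dots,C_m$ of a tracial $W^*$-probability space such that $\sum_rC_r=1$, their joint moments agree with $\mathbf D_m$ up to degree $2k+1$, and
$$
\nul(C_r)\ge\frac{r-1}{r(k+1)},\qquad 1\le r\le m.
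$$
\end{lem}
\begin{proof}
For $m=1$, take $C_1=1$. Let $m\ge2$ and let $\mathbf C$ be such a tuple of length $m-1$. In a free product, take $S$ with law $\nu_m$ and free from $\mathbf C$. The entries of $\mathbf C\diamond S$ are positive and have sum $1$. Their kernels satisfy the required bounds, by the inequality $\nul(ACA)\ge\nul(C)$ and Lemma \ref{lem:lobatto}.

Consider a word of length $j\le2k+1$ in these entries. Either it is $S^j$, or by traciality its trace has the form
$$
\tau\big(C_{r_1}(1-S)S^{t_1}\,C_{r_2}(1-S)S^{t_2}\cdots C_{r_h}(1-S)S^{t_h}\big),\qquad h+t_1+\dots+t_h=j.
$$
The total degree in $S$ is $j$, and there are $h\le j$ factors from $\mathbf C$. By (F3) with $\calB=\C$, this trace depends only on the moments of $S$ and of $\mathbf C$ up to degree $j$. These agree with the moments of $\mu_m$ and $\mathbf D_{m-1}$. By Lemma \ref{lem:stick}, the trace equals the corresponding moment of $\mathbf D_m$.
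\end{proof}

\begin{lem}\label{lem:family}
Let $U$ satisfy {\rm(T)}, and put $\lambda_n:=\frac1n\sum_{r=1}^n\frac1r$. There are random variables $X_1,\dots,X_n$ in a tracial $W^*$-probability space which have common distribution function $U$, are free up to order $2k+1$, and satisfy
$$
\kappa_n\ge\frac{1-\lambda_n}{k+1}.
$$
\end{lem}
\begin{proof}
Take $C_1,\dots,C_n$ in a space $\mathcal N$ as in Lemma \ref{lem:dirichlet}, and equip $\calM_2:=\mathrm{Mat}_n(\mathcal N)$ with the normalized trace. Let $V$ be the column with entries $C_r^{1/2}$. Since $V^*V=1$, the matrix $P:=VV^*$ is a projection of trace $1/n$. Let $J_1,\dots,J_n$ be the diagonal matrix units, let $\mathcal J$ be their complex linear span, and let $\calB=\C1+\C P$.

As $V^*J_rV=C_r$, we have
$$
\tau(PJ_{r_1}\cdots PJ_{r_j})=\tfrac1n\,\tau_{\mathcal N}(C_{r_1}\cdots C_{r_j}).
$$
By the definition of $\mathbf D_n$, linearity and traciality, the numbers
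\begin{equation}\label{BJ}
\tau(e_1d_1\cdots e_jd_j),\qquad e_r\in\calB,\quad d_r\in\mathcal J,\quad j\le2k+1,
\end{equation}
are the same as in the free product $\calB*\mathcal J$.

Embed $\calB$ in $\calM_1:=L^\infty(0,1)$ by identifying $P$ with $\ind_{(1-1/n,1)}$, and let $\calM=\calM_1*_\calB\calM_2$. The numbers \eqref{BJ} determine $\mathbb E(d_1e_1\cdots e_{h-1}d_h)$ for $h\le2k+1$. By (F3), the numbers
\begin{equation}\label{LJ}
\tau(f_1d_1\cdots f_jd_j),\qquad f_r\in\calM_1,\quad d_r\in\mathcal J,\quad j\le2k+1,
\end{equation}
are therefore the same as in $\calM_1*_\calB(\calB*\mathcal J)=\calM_1*\mathcal J$.

Let $X$ be the quantile function $t\mapsto\inf\{x:U(x)\ge t\}$, regarded as an operator affiliated with $\calM_1$. Then $\scrF_X=U$, and $\ind_{(\theta_n,\infty)}(X)=P$ by (T). With a primitive $n$-th root of unity $\zeta$, define
$$
g:=\sum_{r=1}^n\zeta^rJ_r,\qquad X_i:=g^iXg^{-i}\quad(1\le i\le n).
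$$
Let $(i_1,\dots,i_j)\in\mathcal A_j$ with $j\le2k+1$, and let $f_r$ be bounded Borel functions with $\tau(f_r(X))=0$. Then
$$
\tau(f_1(X_{i_1})\cdots f_j(X_{i_j}))=\tau\big(f_1(X)g^{i_2-i_1}f_2(X)\cdots g^{i_j-i_{j-1}}f_j(X)g^{i_1-i_j}\big).
$$
This is of the form \eqref{LJ}, so it may be computed as if $X$ and $g$ were free. Every power of $g$ in it is centered, except that the last one may equal $1$. The trace is therefore $0$, and $X_1,\dots,X_n$ are free up to order $2k+1$.

Finally,
$$
\sum_{i=1}^n\ind_{(\theta_n,\infty)}(X_i)=\sum_{i=1}^ng^iPg^{-i}=n\operatorname{diag}(C_1,\dots,C_n).
$$
By \eqref{kappa}, $\kappa_n=\frac1n\sum_r\nul(C_r)\ge(1-\lambda_n)/(k+1)$.
\end{proof}

\begin{thm}\label{thm:worst}
Let $\ell\ge2$ and $k=\lfloor\ell/2\rfloor$, and let $U$ satisfy {\rm(T)}. Then \eqref{worst} holds, and
\begin{equation}\label{sharp}
\frac{1-\lambda_n}{k+1}-\Sigma_n\le\calW_{n,\ell}\le\frac1{k+1}+\Sigma_n.
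\end{equation}
In particular, \eqref{limit} holds for every continuous $U\in\mathcal D_\boxplus(\Psi_\gamma;a_n,b_n)$.
\end{thm}
\begin{proof}
The upper bounds are Theorem \ref{thm:main}(1). Put $\varepsilon=d_K(F_n,\Psi_\gamma)$. A free family shows that $\calW_{n,\ell}\ge\varepsilon\ge\Sigma_n/3$. The family of Lemma \ref{lem:family} is admissible because $\ell\le2k+1$, and \eqref{triangle} gives
$$
\calW_{n,\ell}\ge\frac{1-\lambda_n}{k+1}-\varepsilon.
$$
This proves \eqref{sharp}. Adding the inequality $\calW_{n,\ell}\ge\varepsilon$ and using $\lambda_n\le3/4$, we get $1/(k+1)\le8\calW_{n,\ell}$. Together with $\Sigma_n\le3\calW_{n,\ell}$, this proves \eqref{worst}. The last claim follows from \eqref{sharp}, since $\lambda_n\to0$ and $\Sigma_n\to0$.
\end{proof}

\begin{remark}
For a continuous $U\in\mathcal D_\boxplus(\Psi_\gamma;a_n,b_n)$, it follows that $\calW_{n,\ell_n}\to0$ if and only if $\ell_n\to\infty$. If every $\ell$ of the variables are free, then the family is free up to order $\ell$, so \eqref{main} applies. We do not claim that \eqref{main} is optimal for this smaller class.
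\end{remark}

\begin{example}
Let $U=\Phi_\gamma$, normalized as in Example \ref{ex:Phi}. By \eqref{triangle}, Theorem \ref{thm:main}(1) and the proof of Theorem \ref{thm:worst},
$$
\frac1{8(\lfloor\ell/2\rfloor+1)}\le\calW_{n,\ell}\le\frac1{2n}+\frac1{\lfloor\ell/2\rfloor+1}
$$
for all $n,\ell\ge2$ and $\gamma\in\R$. Hence $\calW_{n,4n-2}\le1/n$, and $\calW_{n,\ell_n}=O(1/n)$ if and only if $\liminf_{n}\ell_n/n>0$.
\end{example}

\end{document}
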